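# How Much Signal Is Too Much? A Sharp Threshold for Spurious Optima When Jointly Learning Rewards and Worker Reliability

Claude

*Autonomous unpublished manuscript*

## Abstract

Item rewards and worker competencies can be learned together from pairwise comparisons by maximizing the non-concave likelihood of the Boltzmann-rational model. Shejole et al. (2026) analyze an EM algorithm for this problem through matrix sensing, with competencies in $[-1,1]$, rewards in $[-R,R]$, and $R=0.1$. We determine exactly how large $R$ can be before spurious local maxima appear. The threshold is the positive root $R_\star=7.9999991\ldots$ of
$$R=4(1+\tanh R).$$
Suppose that the model is well specified and that all workers draw pairs from one distribution on a connected graph. If $R\le R_\star$, every local maximum of the population likelihood is the truth up to symmetries, for any number of items and workers. For every $R>R_\star$, we construct an instance with uniform sampling and only honest workers that has a spurious local maximum. When its sign is chosen so that most workers appear honest, it reverses almost all strictly ordered pairs and labels the best worker an adversary. It is also a spurious optimum of its own M-step, and it traps EM runs started nearby. For a fixed instance with nonzero signal, both the absence of spurious maxima and the trap persist in all sufficiently large samples.

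## 1 Introduction

Preference data for ranking and reward learning often come from crowdworkers of unknown quality. The Boltzmann-rational model gives item $j$ a reward $r_j$ and worker $s$ a competency $\beta_s$, and sets
$$P[i\succ j\mid s]=\sigma\big(\beta_s(r_i-r_j)\big),$$
where $\sigma$ is the logistic function. Fitting both sets of parameters removes the need for gold-standard questions. The price is a non-concave likelihood.

Shejole et al. (2026) fit this model with BoRaEM, a Pólya-Gamma EM algorithm. They cast its M-step as rank-one matrix sensing and use the restricted isometry property (RIP) to bound the distance from local to global minima of that step. Their theorem takes $R=0.1$, so every comparison has a winning probability between about $0.45$ and $0.55$. For the full algorithm, they conclude convergence to a stationary point of the likelihood.

In this work, we ask how far such guarantees can be extended. Is a bound on the rewards needed at all, and when is a local optimum the right answer? For the unregularized likelihood of a well-specified model, in which all workers share one connected distribution over pairs, we find an exact threshold.

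**A bound is needed.** For every $R>R_\star$, a uniformly sampled instance has a spurious local maximum of the population likelihood. This point is also a spurious optimum of its M-step, and additional data do not remove it (Theorem 1). For $R\ge10$, it can be placed in the same box as the true parameters.

**Nothing fails earlier.** For $R\le R_\star$, every second-order stationary point of the population likelihood is the truth (Theorem 2). This covers log-odds up to almost $16$. It allows any mixture of experts, spammers and adversaries within the model, and it puts no bound on the fitted parameters.

The second result is outside the reach of RIP. At $R_\star$ the curvature of the logistic loss varies by a factor above $2\times10^6$, while the sharp RIP theorem for rank one tolerates a factor of $3$. We instead reduce an arbitrary crowd to two workers and compare them using scalar inequalities.

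## 2 Related Work

Chen et al. (2013) estimate worker reliability together with Bradley–Terry scores. T. Jin et al. (2020) study the model used here and prove linear convergence of alternating gradient descent from a start near the truth. Recent analyses of low-rank Bernoulli models also rely on good initialization (Cui and Xu, 2026; Huang and Gu, 2026).

The matrix sensing argument of Shejole et al. rests on Park et al. (2017). Zhu et al. (2018) and Bi and Lavaei (2020) extend landscape results to nonlinear losses, including one-bit likelihoods on regions where the loss is well conditioned. McRae (2026) goes beyond RIP for least-squares objectives.

The closest result to ours is that of H. Zhang et al. (2021). For rank-one problems with a general loss, they show that an RIP constant below $1/2$ excludes spurious second-order points, and that $1/2$ is best possible. In our setting, the corresponding curvature condition on the parameter box reads $\cosh^2R<3$, or roughly $R<1.15$.

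Several of our ideas have precedents. Testing the Hessian in a direction that points to the truth is standard (Ge et al., 2017). Fattahi and Sojoudi (2020) show that sign constraints can make rank-one problems benign. Unequal weights are known to create local minima in rank-one least squares (Srebro and Jaakkola, 2003; R. Zhang et al., 2018). In our example the sampling weights are equal, and the imbalance comes from saturation of the logistic function. C. Jin et al. (2016) construct bad maxima of population likelihoods for Gaussian mixtures.

**Organization.** Section 3 sets up the problem. Section 4 constructs the trap, and Section 5 gives the matching guarantee. Section 6 discusses limitations. The appendices contain all proofs.

## 3 Problem Formulation

There are $K$ items and $M$ workers, with true parameters $\theta^*=(\beta^*,r^*)$. Each of $N$ independent observations selects a worker $s$ with probability $w_s>0$ and, independently, a pair $e$ with probability $p_e$. We assume that the pairs with $p_e>0$ form a connected graph, and we ignore all other pairs. We call this a *common design*. Uniform sampling is a special case.

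Orient each pair $e=(i,j)$ so that $r_i^*\ge r_j^*$. For $\theta=(\beta,r)\in\mathbb R^M\times\mathbb R^K$, put
$$x_e=\frac{r_i-r_j}{2},\qquad z_e=\frac{r_i^*-r_j^*}{2}\ge0,\qquad X=\beta x^\top,\qquad X^*=\beta^*z^\top .$$
If $\beta^*\in[-1,1]^M$ and $r^*\in[-R,R]^K$, then $\|X^*\|_\infty\le R$. Only differences matter, so $R$ is half the range of the rewards. We do not require them to be centered.

Code an outcome as $o=\pm1$. Its mean is $\tanh X^*_{se}$, and its negative log-likelihood is $\log2+\log\cosh X_{se}-oX_{se}$. Write $\langle f\rangle=\sum_ep_ef_e$, with functions and products of vectors taken entrywise. After dropping $\log 2$, the population loss is
$$L(\theta)=\sum_sw_s\big\langle \ell(\beta_sx;\beta_s^*z)\big\rangle,\qquad \ell(u;v)=\log\cosh u-u\tanh v .$$
Thus $-L$ is the gain in log-likelihood over coin flipping. We write $L_N$ for the corresponding sample average.

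Both losses depend on $\theta$ only through $X$, which ranges over a closed set $\mathcal X$. They are invariant under the *symmetries*
$$(\beta,r)\mapsto(\beta/c,\;cr+c'\mathbf 1),\qquad c\ne0.$$
A nonzero $X$ determines $\theta$ up to these maps. The global minima of $L$ are the points with $X=X^*$.

**Definition.** A *second-order point* has zero gradient and a positive semidefinite Hessian. It is *spurious* if it is not a global minimum.

Every local minimum is a second-order point. The function $R-4(1+\tanh R)$ is convex on $[0,\infty)$ and negative at $0$, so it has exactly one positive root $R_\star$.

## 4 A Trap for the BoRaEM Algorithm

Let $\kappa(u)=\tanh(u)/u$, with $\kappa(0)=1$. At a current iterate $\theta'$, the population M-step minimizes
$$Q(\theta\mid\theta')=\sum_sw_s\Big\langle \log\cosh X'_s+\tfrac12\kappa(X'_s)(X_s^2-X_s'^2)-X_s\tanh X^*_s\Big\rangle ,$$
where $X_s$ is row $s$ of $X$. The sample version $Q_N$ is the $Q$ function of Shejole et al., up to a factor $-1/N$ and an additive constant. BoRaEM, their Algorithm 1, minimizes it alternately over $\beta$ and $r$.

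Concavity of $t\mapsto\log\cosh\sqrt t$ gives the bound of Jaakkola and Jordan (2000):
$$Q(\theta\mid\theta')\ge L(\theta),\quad\text{with equality at }\theta=\theta'.\tag{1}$$
The same holds for $Q_N$ and $L_N$.

**Theorem 1.** *Let $R>R_\star$ and $\varepsilon>0$. There is a uniformly sampled instance with $\beta^*\in(0,1]^M$ and $r^*\in[-R,R]^K$ for which $L$ has a spurious local minimum $\hat\theta$ with the following properties.*

*(a) The most competent worker has a negative fitted competency, and all other workers have positive ones. A fraction at least $1-\varepsilon$ of the pairs with $r_i^*>r_j^*$ have $\hat r_i<\hat r_j$.*

*(b) The gain satisfies $-L(\hat\theta)\le\varepsilon\,(-L(\theta^*))$.*

*(c) The point $\hat\theta$ is a local, but not a global, minimum of $Q(\cdot\mid\hat\theta)$.*

*(d) There is a fixed neighborhood of $\hat\theta$ such that, almost surely for all large $N$, the following holds. The loss $L_N$ has a local minimum satisfying (a), and every BoRaEM run started in the neighborhood satisfies (a), up to a global sign, at every iteration.*

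*If $R\ge10$, properties (a), (c) and (d) can be obtained with $\hat\theta\in[-1,1]^M\times[-R,R]^K$.*

Changing the global sign does not repair the fit. It puts the best item last and labels all but one of the workers as adversaries.

The instance has one outstanding item, many nearly tied items, one expert and many novices. The novices mainly supply evidence about the outstanding item, and the expert mainly supplies evidence about the others. At the trap, the two groups are fitted with opposite signs. The expert is then predicted to reject the outstanding item, at a cost that grows only linearly in the size of the error. The expert's true responses on that item have saturated, so this cost stays bounded per unit of error as $R$ grows. Beyond $R_\star$, it is too small to destabilize the fit.

## 5 Landscape Analysis

We first show that any spurious point is witnessed by two workers. This step needs no bound on the rewards.

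**Lemma 1.** *Under a common design, suppose that $L$ has a spurious second-order point. Then there are $a,b>0$ among the values $|\beta_s^*|$, a vector $u\ne0$, and a multiple $y=\nu u$ with $\nu\ge1$, such that*
$$\langle(\tanh az-\tanh u)\,u\rangle=0,\qquad \langle(\tanh bz+\tanh y)\,y\rangle=0.\tag{2}$$
*Moreover, the four quantities*
$$D_1=\langle(\tanh az-\tanh u)z\rangle,\qquad D_2=\langle(\tanh bz+\tanh y)z\rangle,$$
$$G=\langle y\tanh az\rangle,\qquad W=\min_c\big\langle \operatorname{sech}^2(u)\,(z-cu)^2\big\rangle$$
*are positive and satisfy*
$$D_1D_2<GW.\tag{3}$$

Up to sign, $u$ and $y$ are the rows of $X$ belonging to the two workers. Appendix B shows that (2) forces $D_1D_2\ge GW$ whenever $\|X^*\|_\infty\le R_\star$. This gives our main guarantee.

**Theorem 2.** *Under a common design with $\|X^*\|_\infty\le R_\star$, every second-order point of $L$ satisfies $X=X^*$. In particular, this holds if $\beta^*\in[-1,1]^M$ and $r^*\in[-R,R]^K$ with $R\le R_\star$.*

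By Theorem 1, the constant cannot be increased, even for uniform sampling and honest workers.

**Corollary 1.** *Fix an instance as in Theorem 2 with $X^*\neq0$. Almost surely, for all large $N$, the loss $L_N$ has exactly one second-order point up to symmetries. It is the maximum likelihood estimate, and its matrix converges to $X^*$.*

In this regime, a stationary limit of BoRaEM is therefore either the maximum likelihood estimate or a point whose Hessian has a negative eigenvalue.

**Remark.** If the comparison graph is a star, $X^*$ can be any rank-one matrix. So Theorem 2 also covers the population likelihood of rectangular rank-one logistic matrix factorization, with rows and columns sampled independently and true logits at most $2R_\star\approx16$ in absolute value.

## 6 Conclusion

Under a common design, the population likelihood is free of spurious local maxima for all instances with reward bound $R$ if and only if $R\le4(1+\tanh R)$. This permits about eighty times the reward range used in the matrix sensing analysis.

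The results have limits. Theorem 2 concerns the likelihood, and not every intermediate M-step. It does not show that EM avoids saddle points. Our finite-sample statements fix the instance and give no explicit sample size. The trap attracts nearby starts, but we do not claim that it attracts the default initialization. For $R_\star<R<10$, our construction uses fitted rewards outside the box, which the unconstrained algorithm allows. The thresholds for box-constrained and regularized fitting are left open.

## Appendix A: Proof of Theorem 1

### A.1 The instance

Choose $Y>0$ with
$$(\tanh Y+\tanh R)\Big(\frac1Y+\frac4R\Big)<1.\tag{4}$$
Since $R>R_\star$, every large $Y$ works. If $R\ge10$, then $Y=R$ works, and hence so does some $Y<R$.

By (4) and the intermediate value theorem, there is $\rho\in(1/2,1)$ with
$$(1-\rho)^2=(\tanh Y+\tanh R)\Big(\frac{\rho^2}{Y}+\frac1R\Big).\tag{5}$$
Define $V>0$ by
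$$\rho(1-\rho)V^2=Y(\tanh Y+\tanh R).\tag{6}$$

Let $m$ be a large integer. There is one *top* item of reward $R$, there are $2m^2$ *upper* items of reward $-R+2V/m$, and there are $2m^2$ *lower* items of reward $-R$. One *expert* has competency $1$, and $m^2$ *novices* have competency $V/(mR)$.

### A.2 A local minimum among symmetric fits

Consider fits that are constant on each of these groups. For $\xi_1,\xi_2,\xi_4>0$, give the expert competency $-1$ and each novice competency $\xi_1/(m\xi_4)$. Let $x=\xi_4$ on top–lower pairs and $x=-\xi_2/m$ on upper–lower pairs. Put $\xi_3=\xi_1\xi_2/\xi_4$.

Pairs within a group contribute zero to $L$. The remaining terms are listed below, with their counts divided by $4m^2$.

| Worker, pair | Weight | $X$ | $X^*$ |
|---|---|---|---|
| novice, top–lower | $m^2/2$ | $\xi_1/m$ | $V/m$ |
| novice, top–upper | $m^2/2$ | $\xi_1/m+\xi_3/m^2$ | $V/m-V^2/(m^2R)$ |
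| expert, upper–lower | $m^2$ | $\xi_2/m$ | $V/m$ |
| novice, upper–lower | $m^4$ | $-\xi_3/m^2$ | $V^2/(m^2R)$ |
| expert, top–lower | $1/2$ | $-\xi_4$ | $R$ |
| expert, top–upper | $1/2$ | $-\xi_4-\xi_2/m$ | $R-V/m$ |

Let $F_m$ be the weighted sum of $\ell(X;X^*)$ over the table. It is a positive multiple of $L$. The function $\ell(u;v)-u^2/2+uv$ is analytic and vanishes to order four at the origin. Hence $F_m$ converges in $C^2$ on compact sets to $F=\sum_{i=1}^4f_i(\xi_i)$, where
$$f_1(\xi)=f_2(\xi)=\frac{\xi^2}2-V\xi,\qquad f_3(\xi)=\frac{\xi^2}2+\frac{V^2\xi}{R},\qquad f_4(\xi)=\log\cosh\xi+\xi\tanh R .$$

Use the coordinates $t_i=\log\xi_i$, in which the constraint is linear: $t_1+t_2=t_3+t_4$. Consider the point
$$\xi_1=\xi_2=\rho V,\qquad \xi_3=\rho^2V^2/Y,\qquad \xi_4=Y .$$
Equations (5) and (6) give
$$-\xi_1f_1'=-\xi_2f_2'=\xi_3f_3'=\xi_4f_4'=\rho(1-\rho)V^2,$$
so this point is stationary.

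The second derivative of the $i$-th term in $t_i$ is $\xi_if_i'+\xi_i^2f_i''$. For $i=1,2$ it equals $\rho(2\rho-1)V^2>0$. For $i=3,4$ both summands are positive. The point is therefore a nondegenerate local minimum of $F$. For large $m$, the function $F_m$ has a strict local minimum that converges to it. Let $\hat\theta$ be the corresponding fit and $\hat X$ its matrix.

### A.3 A local minimum among all fits

For $(\beta,r)$ near $\hat\theta$, let $\bar\beta$ and $\bar r$ be obtained by averaging within groups. The loss is invariant under permutations within groups. Near $\hat\theta$, it is strictly convex in $\beta$ for fixed $r$, and strictly convex in $r$ modulo constants for fixed $\beta$. Jensen's inequality and Section A.2 give
$$L(\beta,r)\ge L(\bar\beta,r)\ge L(\bar\beta,\bar r)\ge L(\hat\theta).$$
Equality throughout forces $\beta=\bar\beta$, $r=\bar r$ and $X=\hat X$.

Every matrix in $\mathcal X$ near $\hat X\ne0$ has a representation near $\hat\theta$. So $\hat X$ is a strict local minimum on $\mathcal X$. It is spurious because some of its entries have the wrong sign.

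### A.4 The four properties

**(a)** All $4m^4$ upper–lower pairs are reversed, out of $4m^4+4m^2$ strictly ordered pairs. The signs of the competencies are as claimed. If $Y<R$, the fitted reward range tends to $2Y<2R$, so a translation puts $\hat\theta$ in the box.

**(b)** We have $F\ge-V^2$. At the truth, every term $\ell(v;v)$ is nonpositive, and the fourth row of the table alone tends to $-V^4/(2R^2)$. So the ratio of gains is at most $2R^2/V^2+o(1)$ as $m\to\infty$. By (6), $V^2\ge4Y\tanh R$. Choose $Y$ large, and then $m$ large.

**(c)** Local minimality follows from (1). Now change the expert's competency to $+1$ and the upper–lower value of $x$ to $+\xi_2/m$, keeping the novices' competency and the top–lower value. On the scale of $F_m$, the quadratic terms of $Q(\cdot\mid\hat\theta)$ change by $o(1)$. The linear terms decrease by
$$2\xi_3V^2/R+2\xi_4\tanh R+o(1).$$
So $\hat\theta$ is not a global minimum of $Q(\cdot\mid\hat\theta)$ for large $m$.

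**(d)** Take a closed ball $B$ in $\mathcal X$ around $\hat X$, small enough that the entries in the table keep their signs and $\hat X$ is the unique minimizer on $B$. By compactness, there is $g>0$ such that $L\ge L(\hat\theta)+3g$ on the boundary of $B$. By the strong law, almost surely $|L_N-L|<g$ on $B$ for all large $N$. Then $L_N$ has a local minimum in the interior of $B$.

Suppose that BoRaEM starts in $B$ at a point with $L<L(\hat\theta)+g$. Join its successive inner iterates by line segments. Each update minimizes $Q_N$ over a block in which $Q_N$ is convex, so $Q_N$ does not increase along the segment. Centering the rewards leaves $X$ unchanged.

By (1) and induction, $L_N$ never exceeds its initial value along this path. That value is below $L(\hat\theta)+2g$, whereas $L_N>L(\hat\theta)+2g$ on the boundary of $B$. So the path never leaves $B$. ∎

## Appendix B: Landscape Analysis

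### B.1 Proof of Lemma 1

Changing the signs of both $\beta_s$ and $\beta_s^*$ preserves $L$, so assume that all $\beta_s^*\ge0$. Put
$$E_s=\tanh\beta_s^*z-\tanh\beta_sx,\qquad \Delta_s=\langle E_sz\rangle .$$
Stationarity in $\beta_s$, and in the direction $r^*$, gives
$$\langle E_sx\rangle=0,\qquad \sum_sw_s\beta_s\Delta_s=0.\tag{7}$$
For arbitrary numbers $c_s$, differentiate twice along $(\beta-tc,\;r+tr^*)$. This gives
$$\sum_sw_s\Big[\big\langle\operatorname{sech}^2(\beta_sx)(\beta_sz-c_sx)^2\big\rangle+2c_s\Delta_s\Big]\ge0.\tag{8}$$

**Degenerate cases.** If $X^*=0$, then (7) gives $X=0$, so the point is not spurious. Hence $X^*\neq0$. If $x=0$, then some $\Delta_s>0$, and a very negative $c_s$ violates (8). If $x$ is a nonzero multiple of $z$, then (7) and strict monotonicity of $\tanh$ give $X=X^*$. Hence $x$ and $z$ are linearly independent.

If $\beta_s^*=0$, then (7) gives $\beta_s=0$. If $\beta_s^*>0$, then
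$$\beta_s^*\Delta_s=\langle E_s(\beta_s^*z-\beta_sx)\rangle>0 .$$

**Choosing two workers.** Let $\phi_s$ be the minimum over $c_s$ of the bracket in (8), so that $\sum_sw_s\phi_s\ge0$. If $\beta_s=0$, then $\phi_s=-\Delta_s^2/\langle x^2\rangle\le0$, strictly so when $\beta_s^*>0$. Therefore $\beta\ne0$.

By (7), both signs occur among the $\beta_s$, and the two sign classes have the same total of $w_s|\beta_s|\Delta_s$. For $\beta_s\neq0$, put $J_s=\phi_s/(|\beta_s|\Delta_s)$, and choose a maximizer of $J_s$ in each class. The inequality $\sum_s w_s\phi_s\ge0$ shows that these two workers, labeled $1$ and $2$, satisfy
$$J_1+J_2\ge0.$$

Label them so that $|\beta_1|\le|\beta_2|$. Set $a=\beta_1^*$, $b=\beta_2^*$, $u=\beta_1x$ and $y=-\beta_2x$. Then $y=\nu u$ with $\nu\ge1$, equation (2) holds, and $D_s=\Delta_s>0$ for $s=1,2$.

**The inequality.** Let $\omega=\operatorname{sech}^2u$, and note that $\omega\ge\operatorname{sech}^2y$. Put $A=\langle\omega x^2\rangle$ and $c_0=\langle\omega xz\rangle/A$. Then $W=\langle\omega(z-c_0x)^2\rangle>0$. For $s=1,2$,
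$$\phi_s\le\min_c\big[\beta_s^2W+(\beta_sc_0-c)^2A+2cD_s\big]=\beta_s^2W+2\beta_sc_0D_s-\frac{D_s^2}{A} .$$
Divide by $|\beta_s|D_s$ and add. The terms in $c_0$ cancel because the signs are opposite, leaving
$$0\le J_1+J_2\le\Big(\frac{|\beta_1|}{D_1}+\frac{|\beta_2|}{D_2}\Big)\Big(W-\frac{D_1D_2}{|\beta_1\beta_2|A}\Big).$$
Finally, $t\operatorname{sech}^2t<\tanh t$ for $t>0$, so (2) gives
$$0<|\beta_1\beta_2|A=\nu\langle u^2\operatorname{sech}^2u\rangle<\nu\langle u\tanh u\rangle=\nu\langle u\tanh az\rangle=G .$$
This proves (3). ∎

### B.2 Three scalar inequalities

Let $h(t)=t/\tanh t$, with $h(0)=1$. On $[0,\infty)$, the function $h$ is increasing, $t\le h(t)\le1+t$, and $\operatorname{sech}^2t\le1/h(t)$. We also use the concavity of $\tanh$ there.

**Lemma 2.** *If $0\le Z\le t\le8$ and $u\in\mathbb R$, then*
$$\operatorname{sech}^2(u)(Z-u)^2\le h(t)\min\{h(t),1.97\}\,(\tanh Z-\tanh u)(Z-u).$$

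*Proof.* Assume $u\ne Z$, and let $k$ be the slope of the chord of $\tanh$ between $u$ and $Z$. If $u>Z$, then $k\ge\operatorname{sech}^2u$. If $u\le0$, then
$$k=\frac{\tanh Z+\tanh|u|}{Z+|u|}\ge\min\Big\{\frac1{h(Z)},\frac1{h(|u|)}\Big\}\ge\frac{\operatorname{sech}^2u}{h(t)} .$$
If $0<u<Z$, put $d=Z-u$. The addition formula gives
$$\frac{\operatorname{sech}^2u}{k}=h(d)(1+\tanh u\tanh d).$$
The last factor equals $(\tanh u+\tanh d)/\tanh Z\le h(Z)$, so the ratio is at most $h(t)^2$.

For $u\le2$, the ratio is also at most $(1+\tanh2)h(t)<1.97h(t)$. For $u>2$, we have $h(d)\le1+d\le t-1\le\frac78h(t)$, so the ratio is at most $1.75h(t)$. ∎

**Lemma 3.** *Let $Z\ge0$, $0<\gamma\le1$ and $\tau=\tanh(\gamma Z)/\gamma$. For all $u\in\mathbb R$,*
$$Z\tanh u-\gamma^{-1}(\tanh\gamma Z+\tanh u)\,u\le(Z-\tau)\tanh Z .$$

*Proof.* The right side is nonnegative because $\tau\le Z$. For $u=-\eta\le0$, the left side is
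$$-Z\tanh\eta+\gamma^{-1}(\tanh\gamma Z-\tanh\eta)\eta .$$
If $\eta\ge\gamma Z$, both terms are nonpositive. If $\eta<\gamma Z$, concavity gives $Z\tanh\eta\ge\tau\eta$, so the sum is again nonpositive.

For $u>0$, put $v=\tanh u\le u$. The left side is at most $(Z-\tau)v-v^2$, so we need $(Z-\tau)(v-\tanh Z)\le v^2$. This is clear if $v\le\tanh Z$. Otherwise it follows from $0\le Z-\tau\le Z$ and
$$v^2-Z(v-\tanh Z)\ge v^2-Zv+\frac{Z^2}{1+Z}=\frac{v^2+(1-v)Z(Z-v)}{1+Z}\ge0 ,$$
where we used $Z(Z-v)\ge-v^2/4$. ∎

**Lemma 4.** *Let $Z>0$, $T=\tanh Z$ and $4\le\lambda\le9$. Suppose that*
$$(\sqrt\lambda-1)^2\le q\le(\sqrt\lambda+1)^2\qquad\text{and}\qquad qT\le\lambda(1+T).$$
*Then $P(y):=(T+\tanh y)(Z+\lambda y)\ge qTy$ for all $y\in\mathbb R$.*

*Proof.* There are five cases.

1. *$y=-\eta\le0$.* We have $P(y)\ge0$ unless $\eta<Z<\lambda\eta$. In that range, concavity gives $T-\tanh\eta\le(Z-\eta)T/Z$. Also
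$$(Z-\eta)(\lambda\eta-Z)=(\sqrt\lambda-1)^2Z\eta-(Z-\sqrt\lambda\,\eta)^2 .$$
Hence $-P(y)\le(\sqrt\lambda-1)^2T\eta\le qT\eta$.

2. *$0<y\le Z$.* Here $\tanh y\ge yT/Z$, so
$$P(y)\ge\frac TZ(Z+y)(Z+\lambda y)\ge(1+\sqrt\lambda)^2Ty.$$

3. *$Z<y\le2Z$.* Here $P(y)\ge(2\lambda+1)Ty\ge(1+\sqrt\lambda)^2Ty$, since $\lambda\ge4$.

4. *$y>2Z$ and $Z\le1$.* Here $\tanh y\ge2T/(1+T^2)\ge5T/4$. So $P(y)\ge\frac94\lambda Ty\ge(1+\sqrt\lambda)^2Ty$.

5. *$y>2Z>2$.* Here
$$P(y)-\lambda(1+T)y=Z(T+\tanh y)-\lambda y(1-\tanh y)\ge2\tanh1-36e^{-4}>0 .$$

In the last four cases, the hypotheses on $q$ finish the proof. ∎

### B.3 Proof of Theorem 2

Suppose that a spurious second-order point exists, and take the objects of Lemma 1. Let $\bar z=\max_ez_e$, so that $a\bar z$ and $b\bar z$ are at most $R_\star<8$. Put
$$H_1=h(a\bar z),\qquad H_2=h(b\bar z),\qquad H=\min\{H_1,H_2,1.97\}.$$
We prove
$$D_1\ge\frac{aW}{H_1H}\qquad\text{and}\qquad D_2\ge\frac{H_1HG}{a}.\tag{9}$$
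The product of these bounds contradicts (3).

**The bound on $D_1$.** First suppose that $H=\min\{H_1,1.97\}$. Lemma 2 with $Z=az_e$ and $t=a\bar z$, followed by (2), gives
$$a^2W\le\big\langle\operatorname{sech}^2(u)(az-u)^2\big\rangle\le H_1H\big\langle(\tanh az-\tanh u)(az-u)\big\rangle=H_1H\,aD_1 .$$

Otherwise $H=H_2<H_1$, so $\gamma=b/a<1$. Since $\nu\ge1$, equation (2) gives
$$\langle(\tanh bz+\tanh u)u\rangle\le\langle(\tanh bz+\tanh\nu u)u\rangle=0 .$$
Average Lemma 3 with $Z=az_e$ and use this inequality. We obtain
$$aD_1\ge\gamma^{-1}\langle\tanh(bz)\tanh(az)\rangle\ge\frac{a^2\langle z^2\rangle}{H_1H_2}\ge\frac{a^2W}{H_1H}.$$

**The bound on $D_2$.** Let $\lambda=(1+H)^2\in[4,9]$. For each pair with $z_e>0$, set
$$Z=bz_e,\qquad T=\tanh Z,\qquad q=H_1H\,\frac{h(bz_e)}{h(az_e)} .$$
The logarithmic derivative of $h(bt)/h(at)$ with respect to $\log t$ is
$$\frac{2at}{\sinh2at}-\frac{2bt}{\sinh2bt},$$
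which has constant sign. So $q$ lies between $HH_1$ and $HH_2$, and therefore
$$H^2\le q\le H\,h(R_\star).$$

We check the three hypotheses on $q$ in Lemma 4.

- We have $q\ge H^2=(\sqrt\lambda-1)^2$.
- Since $h(R_\star)=4+4\coth R_\star<8.0001$ and $H\le1.97$,
$$q\le8.0001H\le8H+(2-H)^2=(\sqrt\lambda+1)^2.$$
- Since $T\le\tanh R_\star$, the defining equation of $R_\star$ gives
$$\frac{qT}{1+T}\le\frac{HR_\star}{1+\tanh R_\star}=4H\le\lambda .$$

As $qT=H_1H(b/a)\tanh az_e$, Lemma 4 yields
$$(\tanh bz_e+\tanh y_e)(bz_e+\lambda y_e)\ge H_1H\,\frac ba\,y_e\tanh az_e .$$
This also holds when $z_e=0$. By (2), the left side averages to $bD_2$. The right side averages to $bH_1HG/a$. This proves (9). ∎

### B.4 Proof of Corollary 1

The loss $L_N$ is a finite linear combination of the functions $\log\cosh X_{se}$ and $X_{se}$. Almost surely, its coefficients converge to those of $L$. Since $|\tanh X^*_{se}|<1$, there are constants $c,C>0$ such that $L_N\ge c\|X\|_\infty-C$ for all large $N$. In particular, a global minimum exists.

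At a stationary point, $t=1$ minimizes the convex function $t\mapsto L_N(tX)$. Hence $L_N(X)\le0$, and $X$ is bounded uniformly in $N$. The symmetries preserve second-order points. By centering $r$ and rescaling the factors, we can represent all these points in one bounded set.

Derivatives of $L_N$ converge uniformly on that set. So any limit of second-order points of $L_N$ is a second-order point of $L$. By Theorem 2, their matrices all converge to $X^*$.

Choose $s_0$ with $\beta^*_{s_0}\ne0$, and normalize so that $\beta_{s_0}=\beta^*_{s_0}$ and $\sum_jr_j=\sum_jr_j^*$. The normalized second-order points converge to $\theta^*$. On this affine slice, the Hessian of $L$ at $\theta^*$ is the quadratic form
$$\sum_sw_s\big\langle\operatorname{sech}^2(\beta_s^*z)\,(\delta\beta_s\,z+\beta_s^*\,\delta x)^2\big\rangle .$$
If it vanishes, the term $s_0$ forces $\delta x=0$. Then $\delta r=0$ by connectivity, and $\delta\beta=0$ because $z\ne0$.

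The Hessian is thus positive definite. For large $N$, the loss $L_N$ is strictly convex on a fixed neighborhood of $\theta^*$ in the slice, and it has at most one stationary point there. That point is the global minimum. ∎
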